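# On intrinsic complexity of learning regions bounded by zigzag lines from texts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how the complexity of learning the region above a broken line depends on the directions in which the line turns. Take a line that starts at the origin, runs along the $x$-axis, and changes its slope $n$ times, always at an integer point. A learner sees the integer points above the line, in any order, and must identify the region in the limit. If all turns go left, the region is an *open semi-hull* of Jain and Kinber [JK99, JK03]. If all turns go right, it is essentially the mirror image of the complement of one. These are only two of the $2^n$ patterns. What if the line turns left, then right, then left again? Which patterns are harder than which? Can the pattern be recovered from the complexity?

Our measure is *intrinsic complexity*, which compares learning problems by reductions [FKS95, JS96]. Its standard scale consists of the $Q$-classes [JKW01, JK99], where $Q$ is a sequence of basic strategies *INIT*, *COINIT* and *HALF*. Jain and Kinber take the changes of slope from a $\mathbf{rat}^+$-*covering* set, such as $\{\ldots,\frac13,\frac12,1,2,3,\ldots\}$. They find the best lower and upper $Q$-bounds for semi-hulls, of lengths $n$ and $2n$, and bounds of lengths $n$ and $n+1$ for the complements.

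They assume convexity for the sake of learnability. Indeed, if all integer points of the border belong to the region, the pattern "left, right" can be unlearnable (Proposition 4). However, semi-hulls and their complements follow a common rule: convex corners belong to the region, and reflex corners do not. We keep this rule for mixed patterns. This gives a learnable class $ZIGZAG^{w,S}$ for every nonempty word $w$ over $\{\mathsf L,\mathsf R\}$ and every $\mathbf{rat}^+$-covering set $S$. The same degrees arise if the whole border is included and the learner sees rational points (Corollary 3).

Write $u\sqsubseteq v$ if $u$ is a subsequence of $v$. Let $w^-$ be $w$ without its first letter, and let $\hat w$ be $w$ with every $\mathsf L$ replaced by $\mathsf{LR}$. Our main result (Theorem 6) is that, for $\mathbf{rat}^+$-covering $S$ and $T$, the class $ZIGZAG^{w,S}$ is strongly reducible to $ZIGZAG^{v,T}$ if and only if

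1. $w$ begins with $\mathsf R$ and $w^-\sqsubseteq v^-$, or
2. $w$ begins with $\mathsf L$ and $w\sqsubseteq v$, or
3. $w$ begins with $\mathsf L$ and $(\hat w)^-\sqsubseteq v^-$.

Thus the degree determines the whole sequence of turns, and is determined by it. We also find the best lower and upper $Q$-bounds for every word. When the changes of slope are bounded above, the degree is exactly a $Q$-degree, with *INIT* for each left turn and *COINIT* for each right turn. So every $Q$-class built from these two strategies has the complexity of a geometrical concept.

Several ideas come from [JK99]: numbering turns of bounded size by natural numbers, learning a bound on the slopes first, merging *INIT* and *COINIT* into *HALF*, using rapidly growing slopes, and diagonalizing alternately with positions and slopes. The view of reductions as continuous injections is developed in [dBY10]. The main new difficulty is to reduce one class that is not a chain to another, while turns in opposite directions may cancel. We know of no earlier study of such borders in this framework.

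Sections 2 and 3 contain preliminaries, and Section 4 introduces the classes. Sections 5 and 6 give the $Q$-bounds. Section 7 proves the classification.

## 2 Notation and Preliminaries

$N$ and $Z$ denote the natural numbers (with $0$) and the integers, and $x^+=\max(x,0)$. Finite objects are tacitly coded by natural numbers. Sequences of numbers are compared lexicographically, with a proper initial segment preceding its extensions. We put $\varepsilon(\mathsf L)=1$ and $\varepsilon(\mathsf R)=-1$.

A *text* for a language is an infinite sequence listing exactly its elements, possibly with pauses. A class is *learnable* if some algorithm converges, on each text for each of its languages, to a grammar for that language [Gol67].

A set $S$ of positive rationals is $\mathbf{rat}^+$-*covering* [JK99] if it is the range of a recursive strictly increasing function on $Z$, has infimum $0$, and is unbounded. Throughout, $S$ and $T$ are such sets.

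## 3 Reductions and Q-classes

**Definition 1** [JS96]. $\mathcal L\le\mathcal L'$ (strong reducibility) means that there are computable operators $\Theta,\Psi$ on infinite sequences such that, for every $L\in\mathcal L$:

- $\Theta$ turns all texts for $L$ into texts for one language $\Theta(L)\in\mathcal L'$;
- $\Psi$ turns every sequence converging to a grammar for $\Theta(L)$ into one converging to a grammar for $L$.

This relation is transitive. Mutual reducibility is written $\equiv$.

**Proposition 1.** *The map $L\mapsto\Theta(L)$ is injective and preserves inclusion. For every finite $E\subseteq\Theta(L)$ there is a finite $D\subseteq L$ such that $D\subseteq L'\in\mathcal L$ implies $E\subseteq\Theta(L')$.*

PROOF. Injectivity follows from the existence of $\Psi$. The set $E$ is produced from a finite part of a text for $L$. This part extends to a text for any $L'$ containing its elements. ∎

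All our negative results use only these properties of reductions, so they also hold relative to any oracle.

**Proposition 2.** *Let $(A_i)$ and $(B_j)$ be uniformly recursive families without repetitions, and suppose $j$ can be found in the limit from any text for $B_j$. Let $\varphi$ be a computable injection of indices. Suppose that from $i$ and $y\in B_{\varphi(i)}$ one can compute a finite $D(i,y)\subseteq A_i$ such that $D(i,y)\subseteq A_{i'}$ implies $y\in B_{\varphi(i')}$. Then $\{A_i\}\le\{B_j\}$, and $i$ can be found in the limit from any text for $A_i$.*

PROOF. Let $\Theta$ output $y$ once some $D(i,y)$ has appeared in its input. Then $\Theta(A_i)=B_{\varphi(i)}$. From a text for this language we find $\varphi(i)$, and hence $i$, in the limit. For $\Psi$, apply this procedure to the text enumerated by the current grammar, restarting whenever the grammar changes. ∎

**Definition 2** [JKW01, JK99]. For $Q=(q_1,\ldots,q_k)$, let $\mathbf I(Q)$ consist of the tuples $(i_1,\ldots,i_k)$ with $i_j\in Z$ if $q_j=HALF$, and $i_j\in N$ otherwise. Order it lexicographically, using the usual order in *INIT* coordinates and the reverse order in *COINIT* and *HALF* coordinates. The class $\mathcal L^Q$ consists of the languages $\{J\mid J\le I\}$ for $I\in\mathbf I(Q)$.

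The index $I$ is found in the limit as the greatest element seen.

Write $Q\preceq Q'$ if a subsequence of $Q'$ can be obtained from $Q$ by replacing some entries by *HALF*, and some entries *HALF* by $(INIT,COINIT)$ or $(COINIT,INIT)$. By [JK99, Proposition 15], $Q\preceq Q'$ implies $\mathcal L^Q\le\mathcal L^{Q'}$. We need an order-theoretic form of the converse (compare [JK99, Theorem 2]).

**Proposition 3.** *If $\mathbf I(Q)$ embeds in a finite ordered sum of copies of $\mathbf I(Q')$, then $Q\preceq Q'$.*

PROOF. Use induction on the length of $Q$, the empty case being trivial. Let $Q=(q)P$. By induction $P\preceq Q'$. Write $Q'=AB$, where $B$ is the shortest suffix with $P\preceq B$.

Suppose $q\ne COINIT$ and all entries of $A$ are *COINIT*. The given sum is then a sum of copies of $\mathbf I(B)$ indexed by an order without infinite ascending sequences. Now $\mathbf I(Q)$ contains an infinite ascending sequence of copies of $\mathbf I(P)$, and almost all of them must land in one copy of $\mathbf I(B)$. So $B$ is nonempty, and some copy of $\mathbf I(P)$ lies between two elements of $\mathbf I(B)$. It therefore lies in finitely many copies of $\mathbf I(B^-)$. By induction $P\preceq B^-$, a contradiction.

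Hence $A$ contains *INIT* or *HALF* if $q\ne COINIT$. Symmetrically, it contains *COINIT* or *HALF* if $q\ne INIT$. Thus $(q)\preceq A$, and $Q\preceq Q'$. ∎

For a word $u$, let $Q(u)$ be obtained by replacing $\mathsf L$ by *INIT* and $\mathsf R$ by *COINIT*, and put $\mathbf I(u)=\mathbf I(Q(u))$. Note that $Q(u)\preceq Q(v)$ iff $u\sqsubseteq v$. For nonempty $w$ define

$$Q_{low}(w)=(HALF,Q(w^-)),\qquad Q_{up}(w)=\begin{cases}Q(\hat w)&\text{if }w_1=\mathsf L,\\ (HALF,Q((\hat w)^-))&\text{if }w_1=\mathsf R.\end{cases}$$

## 4 Definitions for Zigzags and some Propositions

Fix a word $w=w_1\cdots w_n$ with $n\ge1$, and put $\varepsilon_j=\varepsilon(w_j)$.

**Definition 3.** A *line* of type $w$ over $S$ is a function

$$f(x)=\sum_{j=1}^n\varepsilon_j\,b_j\,(x-a_j)^+\qquad(x\ge0),$$

where $0<a_1<\cdots<a_n$ are integers, $b_j\in S$, and $f(a_j)\in Z$. Its $j$-th *turn* has *position* $a_j$ and *size* $b_j$. The sum of the first $j$ terms is the *prefix* $f_j$, and $f$ is an *extension* of $f_j$.

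The next turn after a prefix can be placed at any later integer at which the prefix has an integer value. There are infinitely many such *admissible* positions.

**Proposition 4.** *For $S=\{k,1/k\mid k=1,2,\ldots\}$ and $w=\mathsf{LR}$, the class of sets $\{(x,y)\in N\times Z\mid y\ge f(x)\}$ is not learnable.*

PROOF. The lines with two turns of size $1/k$ at positions $1$ and $2k+1$ give a strictly increasing sequence of sets. Their union is given by the line with two turns of size $1$ at positions $1$ and $2$. By the argument of [Gol67], no learnable class contains a strictly increasing sequence together with its union. ∎

**Definition 4.** For $x\in N$, let $j$ be least with $x\le a_j$, or $j=n$ if $x>a_n$. Put

$$\tau_f(x)=\begin{cases}\lceil f(x)\rceil&\text{if }w_j=\mathsf L,\\ \lfloor f(x)\rfloor+1&\text{if }w_j=\mathsf R,\end{cases}\qquad H_f=\{(x,y)\in N\times Z\mid y\ge\tau_f(x)\}.$$

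$ZIGZAG^{w,S}$ is the class of all $H_f$ with $f$ of type $w$ over $S$.

Thus $H_f$ contains the integer points strictly above $f$, and a border point belongs to it iff the next turn is a left turn. Past the last turn, that turn decides. Always $f\le\tau_f\le f+1$.

In the notation of [JK99], $ZIGZAG^{\mathsf L^n,S}=SEMI\_HULL^{n,S}$. Deleting the points with $y>0$ and reflecting turns $ZIGZAG^{\mathsf R^n,S}$ into $coSEMI\_HULL^{n,S}$, so these two classes are equivalent. In general, complementation followed by reflection interchanges $\mathsf L$ and $\mathsf R$.

For lines of the same type, write $f\trianglelefteq_X g$ if $\tau_g(x)\le\tau_f(x)$ for $x=0,\ldots,X$. This says that $H_g$ contains the finite sample $\{(x,\tau_f(x))\mid x\le X\}$, or equivalently all points of $H_f$ with $x\le X$.

A statement holds for *$g$ near $f$* if one can compute from $f$ an $X$ such that it holds whenever $f\trianglelefteq_X g$. In particular, it then holds whenever $H_f\subseteq H_g$.

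**Proposition 5.**

*(a) If $f\trianglelefteq_X g$ with $X\ge1$, then $g(x)\le f(x)+x/X$ on $[0,X]$. If also $f$ turns left at $a\le X$, then $g\le f$ on $[0,a]$.*

*(b) Suppose $f_{j-1}=g_{j-1}$ and $a=\min(a_j(f),a_j(g))$. If $g<f$ on $(a,X]$, then $f\trianglelefteq_X g$.*

PROOF. (a) The slope of $g-f$ can decrease only at a left turn of $f$ or a right turn of $g$. Within $[0,X]$, at the former we have $g\le\tau_g\le\tau_f=f$, and at the latter $g+1=\tau_g\le\tau_f\le f+1$. So $g-f\le0$ at these points and at $0$, while $(g-f)(X)\le1$. Between consecutive points of this list, $g-f$ is convex. Both assertions follow.

(b) For $x\le a$ the two lines have the same value and use the same rounding rule. For $a<x\le X$ we have $\tau_g(x)\le\lfloor g(x)\rfloor+1\le\lceil f(x)\rceil\le\tau_f(x)$. ∎

Consequently $H_f\subseteq H_g$ implies $g\le f$, and distinct lines give distinct regions.

**Definition 5.** Let $q$ be the denominator of the final slope of $f_{j-1}$, and let $\theta_j=1/(q\sqrt2)$. The *time* of the $j$-th turn is $t_j=a_j+\lceil\theta_j/b_j\rceil$. Put $\sigma_j=(t_j,a_j,-b_j)$.

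The factor $\sqrt2$ only serves to exclude ties.

**Proposition 6.**

*(a) We have $a_j<t_j$, and $t_j\le a_{j+1}$ if $j<n$. The time $t_j$ is the least $x\in N$ with $\varepsilon_j(f(x)-f_{j-1}(x))>\theta_j$. Also $|f-f_{j-1}|<1$ on $[0,t_j-1]$.*

*(b) Given $f_{j-1}$ and upper bounds on $t_j$ and $b_j$, one can compute the finite list of possible $j$-th turns.*

PROOF. If $j<n$, then $b_j(a_{j+1}-a_j)=|f(a_{j+1})-f_{j-1}(a_{j+1})|$ is a positive multiple of $1/q$, so it exceeds $\theta_j$. This gives (a). Part (b) follows from $a_j<t_j$ and $b_j>\theta_j/t_j$. ∎

**Proposition 7.** *For $g$ near $f$, the following holds for every $j$ with $f_{j-1}=g_{j-1}$. If $w_j=\mathsf L$, then $t_j(f)\le t_j(g)$ and $a_j(f)\le a_j(g)$, and equality of the positions implies $b_j(f)\ge b_j(g)$. If $w_j=\mathsf R$, the three inequalities are reversed. In both cases $\varepsilon_j\sigma_j(f)\le\varepsilon_j\sigma_j(g)$.*

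PROOF. Compute a rational $\eta>0$ smaller than all of the following, for every $j$:

- the distance from $b_j(f)$ to the rest of $S\cup\{0\}$;
- the numbers $|\varepsilon_j(f(x)-f_{j-1}(x))-\theta_j|$ for integers $0\le x\le t_n(f)$.

By Proposition 5(a), for $g$ near $f$ we have $g\le f+\eta$ on $[0,t_n(f)]$, and $g\le f$ up to each left turn of $f$. The inequality for times now follows from Proposition 6(a).

Put $a=a_j(f)$. If $w_j=\mathsf L$, then $g\le f_{j-1}$ on $[0,a]$, so $a_j(g)\ge a$. If $w_j=\mathsf R$ and $a_j(g)>a$, then $(g-f)(a+1)=b_j(f)>\eta$, which is impossible. Finally, if the positions agree, then $(g-f)(a+1)=\varepsilon_j(b_j(g)-b_j(f))$ is at most $\eta$, hence at most $0$. ∎

**Definition 6.** A *ranking* of a set $\mathcal F$ of lines is an injection $\varphi$ into a linear order such that each $f\in\mathcal F$ has an $X$ with $\varphi(f)\le\varphi(g)$ for all $g\in\mathcal F$ satisfying $f\trianglelefteq_X g$.

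Rankings increase strictly along proper inclusions of regions. By Proposition 1, a reduction to $\mathcal L^Q$ gives a ranking into $\mathbf I(Q)$, and a reduction followed by a ranking of its image is a ranking. Conversely, by Proposition 2, a ranking into $\mathbf I(Q)$ with $\varphi$ and $X$ computable gives a reduction.

**Proposition 8.** *Let $p$ be a prefix with $i$ turns.*

*(a) Every pointwise bounded set of extensions of $p$ has a ranking into $\mathbf I(w_{i+1}\cdots w_n)$.*

*(b) Suppose $i<n$ and $f',f''$ extend $p$. Every $f$ with $H_{f'}\subseteq H_f\subseteq H_{f''}$ extends $p$. Every chain of such regions embeds in a finite sum of copies of $\mathbf I(w_{i+2}\cdots w_n)$.*

PROOF. (a) We have $b_j=|f(a_j+1)-f_{j-1}(a_j+1)|$. So within the set, for fixed $f_{j-1}$, a bound on $t_j$ gives a bound on $b_j$. By Proposition 6(b), $\sigma_j(f)$ has finitely many predecessors among the triples occurring after $f_{j-1}$. Let $r_j(f)$ be their number. By Proposition 7, $(r_{i+1},\ldots,r_n)$ is a ranking.

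(b) Proposition 7, applied successively to $j=1,\ldots,i$, shows that $f$ extends $p$. It also bounds $t_{i+1}(f)$. Since $f''\le f\le f'$, only finitely many $(i+1)$-th turns occur. They vary monotonically along a chain, and (a) applies to each of them. ∎

We next construct inclusions. Fix a recursive $h:Z\to S$ with $h(i+1)>n\,h(i)$. In the rest of this section, all sizes are values of $h$.

Suppose $F$ and $G$ first differ at turn $j$. Among their turns with index at least $j$, call the left turns of $F$ and the right turns of $G$ *positive*, and the others *negative*. A turn *dominates* another if its size is strictly greater and its position is no greater.

**Proposition 9.** *If every negative turn at a position below $M$ is dominated by a positive turn, then $F\trianglelefteq_M G$.*

PROOF. The slope of $F-G$ at $x$ is the total size of the positive turns before $x$ minus that of the negative ones. There are at most $n$ negative turns. For $x<M$, the largest one before $x$ is dominated by a positive turn more than $n$ times its size. So the slope is positive from the earlier of the two $j$-th turns up to $M$. Apply Proposition 5(b). ∎

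**Definition 7.** An extension of a prefix $p$ is *flat* if each new turn is smaller than all turns before it. Let $\mathcal M(p,X)$ consist of the extensions in which each new turn has position at least $X$, and each new right turn is smaller than all turns before it.

If $p$ has $j-1<n$ turns and an admissible position $a$ has been chosen, let $p_z$, for $z\in Z$, be $p$ followed by the turn at $a$ of size $h(-\varepsilon_jz)$.

The final slope of $p_z$ decreases as $z$ increases.

**Proposition 10.** *Let $f^z$ be any flat extension of $p_z$.*

*(a) If $z'<z$ and $g\in\mathcal M(p_{z'},0)$, then $H_g\subset H_{f^z}$.*

*(b) If $z'>z$ and $g\in\mathcal M(p_{z'},X)$, then $f^z\trianglelefteq_X g$.*

*(c) If $w_j=\mathsf L$, $X>a$ and $g\in\mathcal M(p,X)$, then $f^z\trianglelefteq_X g$.*

*(d) If $w_j=\mathsf L$ and $g\in\mathcal M(p_{z'},0)$, then $H_{f^z}\subset H_g$ for all sufficiently small $z$.*

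PROOF. Apply Proposition 9, with $(F,G)=(g,f^z)$ in (a) and $(F,G)=(f^z,g)$ otherwise. In (a) and (d), the positive $j$-th turn dominates all negative turns. In (b) and (c), it dominates those at positions below $X$. ∎

## 5 Q-classes to Which $ZIGZAG^{w,S}$ is Reducible

We attach a *record* to each line. Besides the turns, it keeps track of the intervals on which the line is unusually high. These intervals will be essential in Section 7.

Let $d(f)$ be the least integer $d\ge1$ such that $\tau_f(x)\ge-dx$ for all $x\in N$. It is computable, since $\tau_f$ is eventually linear plus periodic. A violation of such an inequality is witnessed by one point, so $d(g)\ge d(f)$ for $g$ near $f$.

Put $\Gamma(x)=2^xx!$. Call $x\in N$ *calm* for $f$ if $\tau_f(y)\le\Gamma(x)$ for $y=0,\ldots,x$. All large $x$ are calm. If $f\trianglelefteq_X g$, then every $x\le X$ that is calm for $f$ is calm for $g$. Define

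$$k_0=d(f),\qquad c_j=\max(k_{j-1},t_j),\qquad k_j=\begin{cases}\text{the least calm }x\ge c_j&\text{if }w_j=\mathsf L,\\ c_j&\text{if }w_j=\mathsf R.\end{cases}$$

**Proposition 11.** *Every $x\ge d(f)$ that is not calm for $f$ lies in $[c_i,k_i)$ for some left turn $i$.*

PROOF. Suppose $x\ge k_0$ lies in none of these intervals. Let $j$ be greatest with $k_j\le x$. If $j<n$, then $x<c_{j+1}$, and so $x<t_{j+1}$. In either case $\tau_f\le f_j+2$ at the integers in $[0,x]$.

If the first $j$ turns all go right, then $f_j\le0$ and $x$ is calm. Otherwise let $i\le j$ be the last left turn among them, so that $f_j\le f_i$. The number $k=k_i\le x$ is calm, and we may assume $k<x$.

Since $a_i+1\le k$, we have $f_i=f\le\Gamma(k)$ on $[0,a_i+1]$. The final slope of $f_i$ is

$$f(a_i+1)-f(a_i)\le\Gamma(k)+d(f)a_i+1\le\Gamma(k)+k^2\le2\Gamma(k).$$

Hence, for $y\le x$,

$$\tau_f(y)\le(2x-3)\Gamma(k)+2\le2x\,\Gamma(x-1)=\Gamma(x).$$

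So $x$ is calm. ∎

The record of $f$ is the sequence of *entries*

$$e_j=\varepsilon_j\cdot(c_j,-k_j,a_j,-b_j),\qquad 1\le j\le n,$$

with one exception. If $w_1=\mathsf R$, the first entry is a single integer $\zeta$, the *head*, which encodes $(d(f),a_1,b_1)$ by the method of [JK99, Theorem 1].

To define it, consider the triples $(d,a,b)$ with integers $d,a\ge1$, with $b\in S$, and with $b\le d(a+1)+1$. The triple of $f$ is among them, since $b_1=-f(a_1+1)$. Let $t$ and $\sigma$ be those of the first turn $(a,b)$. Put first the triples with $d<t$, ordered by $(-\sigma,d)$. Put after them the triples with $d\ge t$, ordered by $(d,-\sigma)$.

Each bound on $\max(d,t)$ leaves a computable finite list of triples. So this order is computably isomorphic to $Z$, and we let $\zeta$ be such an isomorphism. By construction,

$$d\le d'\text{ and }\sigma\ge\sigma'\quad\Longrightarrow\quad\zeta\le\zeta'.\tag{1}$$

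The head determines $c_1=k_1=\max(d,t_1)$.

Every line satisfies

$$t_i\le c_i\le k_i,\qquad k_{i-1}\le c_i\ \ (i>1),\qquad k_i=c_i\text{ if }w_i=\mathsf R,\qquad \varepsilon_if_i(a_i+1)\le\Gamma(k_i).\tag{2}$$

For a left turn, the last inequality holds because $k_i$ is calm. For a right turn, it follows from $-f(a_i+1)\le k_i^2+1$.

More generally, a *record of length $j\le n$* is any sequence of $j$ entries of the above form that describes a prefix and satisfies (2). Its *clock* is $k_j$, or $0$ for the empty record. By Proposition 6(b) and induction on the length, the records with a given clock form a computable finite list.

**Proposition 12.** *For $g$ near $f$, we have $d(f)\le d(g)$, and the record of $f$ is lexicographically at most that of $g$.*

PROOF. The first assertion was noted above. For a head, use it together with (1) and Proposition 7.

Consider any other entry $j$, and suppose the earlier entries agree. Then $\varepsilon_jc_j(f)\le\varepsilon_jc_j(g)$ by Proposition 7, using also $d(f)\le d(g)$ when $j=1$. Suppose equality holds. For a right turn the numbers $k_j$ then agree. For a left turn, $k_j(f)$ is calm for $g$ near $f$, so $k_j(g)\le k_j(f)$. The last two coordinates are handled by Proposition 7. ∎

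**Theorem 1.** $ZIGZAG^{w,S}\le\mathcal L^{Q_{up}(w)}$. *Moreover, $f$ can be found in the limit from any text for $H_f$.*

PROOF. Translate each entry of the record into coordinates. Each count below is taken among the entries that extend the preceding entries to a record.

- A head $\zeta$ gives the *HALF* coordinate $-\zeta$.
- Any other right entry gives a *COINIT* coordinate: the number of greater entries.
- A left entry gives the *INIT* coordinate $c_j$, followed by a *COINIT* coordinate: the number of greater entries with the same $c_j$.

The entries counted have clock at most $k_j$, so the counts are finite and computable. The translation is strictly increasing on records of length $n$. Apply Propositions 12 and 2. ∎

We now show that this bound is optimal.

**Proposition 13.** *Use the notation of Definition 7. Let $p$ have $j-1$ turns, and put $u=w_j\cdots w_n$.*

*(a) For every $X$, the range of every ranking of $\mathcal M(p,X)$ contains a copy of $\mathbf I(\hat u)$.*

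*(b) Suppose $u$ is nonempty, and put $u'=u^-$. The range of every ranking of $\bigcup_{z\le z_0}\mathcal M(p_z,0)$ contains a copy of $\mathbf I(COINIT,Q(\widehat{u'}))$. For the union over all $z\in Z$, the same holds with HALF in place of this first COINIT.*

PROOF. Use induction on the length of $u$. For empty $u$, (a) is trivial. Otherwise we prove (b) first. Let $\varphi$ be the ranking.

Choose flat extensions $f^z$ of $p_z$. By Proposition 10(a,b), for sufficiently large $X_z$,

$$\varphi(f^z)\le\varphi(g)<\varphi(f^{z+2})\qquad\text{for all }g\in\mathcal M(p_{z+1},X_z).$$

By induction, the image of $\mathcal M(p_{z+1},X_z)$ contains a copy of $\mathbf I(\widehat{u'})$. Letting $z$ run over the even integers, with $z+2\le z_0$ in the first case, proves (b).

For (a), choose $a\ge X$. If $w_j=\mathsf R$, the union in (b) lies in $\mathcal M(p,X)$ for sufficiently small $z_0$, and we are done.

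If $w_j=\mathsf L$, take $z_0=0$. Part (b) gives a copy of $\mathbf I(COINIT,Q(\widehat{u'}))$, which lies below $\varphi(f^1)$ by Proposition 10(a). By Proposition 10(c), $\varphi\ge\varphi(f^1)$ on $\mathcal M(p,X')$ for sufficiently large $X'$. Repeat the argument inside that set, and so on. The resulting ascending sequence of copies is a copy of $\mathbf I(\hat u)$. ∎

**Theorem 2.** $ZIGZAG^{w,S}\le\mathcal L^Q$ *iff* $Q_{up}(w)\preceq Q$.

PROOF. Sufficiency follows from Theorem 1. Conversely, a reduction gives a ranking into $\mathbf I(Q)$. Apply Proposition 13 to the empty prefix, using (a) if $w_1=\mathsf L$ and (b) if $w_1=\mathsf R$. It shows that $\mathbf I(Q_{up}(w))$ embeds in $\mathbf I(Q)$. Now use Proposition 3. ∎

## 6 Q-classes Which Are Reducible to $ZIGZAG^{w,S}$

Let $p$ be a prefix with $j$ turns, whose sizes are values of $h$ and are at least $h(s_j)$. For $I=(i_{j+1},\ldots,i_n)$, define the flat extension $p[I]$ as follows. Put each new turn at the least admissible position, and give the $l$-th turn the size $h(s_l)$, where $s_l=s_{l-1}-1-i_l$. Proposition 10(a), applied at the first difference, gives

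$$I<J\text{ in }\mathbf I(w_{j+1}\cdots w_n)\quad\Longrightarrow\quad H_{p[I]}\subset H_{p[J]}.\tag{3}$$

**Theorem 3.** $\mathcal L^Q\le ZIGZAG^{w,S}$ *iff* $Q\preceq Q_{low}(w)$.

PROOF. Let $p$ be empty and $a=1$. Send $I=(i_1,\ldots,i_n)\in\mathbf I(Q_{low}(w))$ to $p_{-i_1}[i_2,\ldots,i_n]$, with $s_1=\varepsilon_1i_1$. By (3) and Proposition 10(a), the regions increase strictly with $I$. Proposition 2, with the samples $\{I\}$, gives $\mathcal L^{Q_{low}(w)}\le ZIGZAG^{w,S}$.

Conversely, a reduction of $\mathcal L^Q$ gives a chain of regions of type $\mathbf I(Q)$. A countable chain is an ordered sum, indexed by a subset of $Z$, of pieces each bounded above and below in the chain. By Proposition 8(b), each piece embeds in a finite sum of copies of $\mathbf I(w^-)$. So the chain embeds in $\mathbf I(Q_{low}(w))$, and Proposition 3 applies. ∎

The length of $Q_{up}(w)$ exceeds that of $Q_{low}(w)$ by the number of left turns. Hence $ZIGZAG^{w,S}$ is equivalent to a $Q$-class exactly when $w=\mathsf R^n$, where the two bounds coincide. For every word, the gap disappears once the sizes are bounded.

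**Theorem 4.** *Let $\beta\in S$ and $S_0=\{b\in S\mid b\le\beta\}$. The subclass $ZIGZAG^{w,S_0}$ of regions whose turns have sizes in $S_0$ is equivalent to $\mathcal L^{Q(w)}$.*

PROOF. The lines of this subclass are pointwise bounded. Their ranking from Proposition 8(a) is computable by Proposition 6(b), and Proposition 7 computes the required $X$. This gives one reduction. For the other, apply Proposition 2 to (3), with the empty prefix and $h(s_0)\le\beta$. ∎

## 7 Reductions Between Zigzag Classes

The first theorem supplies the reductions that need not pass through a $Q$-class.

**Theorem 5.** *Let $v$ be nonempty. Suppose that $w_1=\mathsf L$ and $w\sqsubseteq v$, or that $w_1=\mathsf R$ and $w^-\sqsubseteq v^-$. Then $ZIGZAG^{w,S}\le ZIGZAG^{v,T}$.*

PROOF. The idea is to turn each entry of the record of $f$ into a turn of a new line $F$. Apart from a head, an entry gets a large turn if its interval $[c_j,k_j)$ is nonempty, and a tiny turn otherwise. When two new lines are compared, their first difference outweighs all tiny turns. A large turn that threatens the inclusion is answered in time by a larger turn of the other line, thanks to Proposition 11.

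Let $v$ have length $m$. In this proof $h:Z\to T$ is recursive, with $h(i+1)>m\,h(i)$.

*Padding.* Match the letters of $w$, in order, with equal letters of $v$. The one exception is that an initial $\mathsf R$ of $w$ is matched with $v_1$, whichever letter that is. At each unmatched place $l$, insert into records the dummy entry $\varepsilon(v_l)(c,-c,0,0)$, where $c$ is the clock of the preceding entries.

From now on, records are padded, have any length up to $m$, and are indexed by places of $v$. The records with a given clock still form a computable finite list. A nonempty record whose last entry is not a head is *long* if $k>c$ in that entry, and *short* otherwise. A long record always ends in a genuine left entry.

*Sizes.* Assign an integer $\mu(r)$ to each nonempty record $r$.

- If $r$ is just a head $\zeta$, put $\mu(r)=-\varepsilon(v_1)\zeta$.
- List the long records by increasing clock, and for equal clocks in decreasing lexicographic order. Give them the values $0,1,2,\ldots$.
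- List the short records by increasing clock, and then by increasing length $l$. Break the remaining ties in increasing lexicographic order if $v_l=\mathsf L$, and in decreasing order if $v_l=\mathsf R$. Give them strictly decreasing negative values, each also smaller than the value of its own head, if it has one.

*Positions.* A head gets position $1$. For the other entries we use *stems*. A stem consists of a record $r$ of length $l-1<m$ followed by one number $\varepsilon(v_l)c$, where the integer $c$ is at least the clock of $r$. If records have heads, $r$ must be nonempty. Call $c$ the *time* of the stem. Thus the $l$-th stem of a record is its initial segment ending with the first coordinate of entry $l$.

List the stems by increasing time, and for equal times lexicographically as sequences of numbers. The stems of any one record are then listed in their natural order. Going down the list, assign strictly increasing positions greater than $1$. Choose each to be admissible after the prefix already assigned to its record $r$.

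Now let $F$ be the line of type $v$ whose $l$-th turn has size $h(\mu(e_1,\ldots,e_l))$ and the position just assigned, where $(e_1,\ldots,e_m)$ is the record of $f$. The map $f\mapsto F$ is computable. If the records of $f$ and $g$ first differ at entry $j$, then their images $F$ and $G$ first differ at turn $j$. In particular, the map is injective.

By Proposition 2, it remains to compute from $f$ and $M$ an $X$ such that $f\trianglelefteq_X g$ implies $F\trianglelefteq_M G$. Take $X$ large enough for Proposition 12. Take it also at least the clock of the record of $f$, and at least the time of every stem with position below $M$.

Suppose $f\trianglelefteq_X g$ and $g\ne f$. The records first differ at some entry $j$, which is not a dummy, and the entry of $f$ is smaller. We check the hypothesis of Proposition 9.

**Claim 1.** *The positive $j$-th turn dominates every negative turn that does not come from a long record.*

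PROOF. If entry $j$ is a head, both $j$-th turns have position $1$, and the positive one is larger. Every short record has a smaller value than its own head, so the claim follows.

Otherwise let $r$ be the record of length $j$ giving the positive turn. It belongs to $f$ if $v_j=\mathsf L$, and to $g$ if $v_j=\mathsf R$. In both cases its $c_j$ is at most that of the other line. The two $j$-th stems differ at most in their times. So the positive $j$-th turn has the least position among all turns with index at least $j$.

If $r$ is long, its value exceeds that of every short record. Suppose $r$ is short. Every other short record of length at least $j$ belonging to $f$ or $g$ has clock at least that of $r$. By the rules for ties it is listed after $r$, so it has a smaller value. □

**Claim 2.** *Every negative turn that comes from a long record and has position below $M$ is dominated by a positive turn.*

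PROOF. Such a turn is a left turn of $G$, with index $l\ge j$. Put $c=c_l(g)$. Then $c\le X$, and $c$ is not calm for $g$, hence not calm for $f$. Also $c\ge d(g)\ge d(f)$. By Proposition 11, there is a left entry $i$ of $f$ with

$$c_i(f)\le c<k_i(f).$$

The entries before $j$ are common to both records and have clocks at most $c$. So $i\ge j$, and the $i$-th turn of $F$ is positive and comes from a long record.

Since $k_i(f)\le X$ is calm for $f$, it is calm for $g$. Therefore $k_l(g)\le k_i(f)$. Moreover, the length-$i$ record of $f$ is lexicographically smaller than the length-$l$ record of $g$. By the listing of long records, the turn of $F$ has strictly greater size.

If $c_i(f)<c$, it also has smaller position. Suppose $c_i(f)=c$, so that the two stems are compared lexicographically. If the records differ in the first coordinate of entry $j$, or if $i,l>j$, then both stems contain the first difference, and that of $f$ is smaller.

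Otherwise $c_j(f)=c_j(g)$, and $i=j$ or $l=j$. If $i=j$, the stem of $f$ is an initial segment of that of $g$, as required. If $l=j<i$, then

$$c=c_j(f)\le k_j(f)\le c_i(f)=c.$$

Here $j$ is a genuine left entry, so $c=k_j(f)$ is calm for $f$. This is a contradiction. □

Proposition 9 now gives $F\trianglelefteq_M G$. ∎

**Theorem 6.** *Let $w,v$ be nonempty words and let $S,T$ be $\mathbf{rat}^+$-covering. Then $ZIGZAG^{w,S}\le ZIGZAG^{v,T}$ iff one of the following holds:*

1. *$w_1=\mathsf R$ and $w^-\sqsubseteq v^-$;*
2. *$w_1=\mathsf L$ and $w\sqsubseteq v$;*
3. *$w_1=\mathsf L$ and $(\hat w)^-\sqsubseteq v^-$.*

PROOF. Conditions 1 and 2 suffice by Theorem 5. Condition 3 gives $Q_{up}(w)\preceq Q_{low}(v)$, so it suffices by Theorems 1 and 3.

Conversely, let $\Theta$ be a reduction, regarded as a map on lines, and let $v$ have length $m$. By Theorem 3, the source contains a chain of type $\mathbf I(w^-)$ lying between two regions. Propositions 8(b) and 3, applied to its image, give $w^-\sqsubseteq v^-$. This settles every case except $w_1=\mathsf L$, $v_1=\mathsf R$, which we now assume.

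The plan is to let the first turn of the source become arbitrarily sharp, and to see which turn of the image responds.

Take any flat extension $f^*$ of the empty prefix $p$. By Propositions 7 and 1, there is an $X$ such that $f^*\trianglelefteq_X g$ implies $t_1(\Theta(g))\le t_1(\Theta(f^*))$. Enlarge $X$ so that $X>a_1(f^*)$. By Proposition 10(c), $t_1(\Theta(g))$ is bounded on $\mathcal M(p,X)$.

Choose $a\ge X$, form the one-turn prefixes $p_z$, and choose flat extensions $f^z$ of them. Put $F^z=\Theta(f^z)$. As $z\to-\infty$, the regions $H_{F^z}$ decrease strictly. Let $i$ be greatest such that the first $i$ turns of $F^z$ are eventually constant. Say they form the prefix $P$ for all $z\le z_0$. Since the $F^z$ are distinct, $i<m$.

*Case 1: $v_{i+1}=\mathsf L$.*

By (3), the flat extensions of $p_{z_0-1}$ contain a chain of type $\mathbf I(w^-)$. By Proposition 10(a), it lies between $H_{f^{z_0-2}}$ and $H_{f^{z_0}}$. Apply Propositions 8(b) and 3 to its image, with the prefix $P$. We get $w^-\sqsubseteq v_{i+2}\cdots v_m$. Hence $w\sqsubseteq v$, which is condition 2.

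*Case 2: $v_{i+1}=\mathsf R$.*

For $z\le z_0$, the triple $\sigma_{i+1}(F^z)$ is monotone and not eventually constant. So it takes each value only finitely often. If this turn has position $a'$, its size is

$$P(a'+1)-F^z(a'+1)\le P(a'+1)-F^{z_0}(a'+1).$$

By Proposition 6(b), a bound on its time therefore leaves finitely many possibilities. Thus $t_{i+1}(F^z)\to\infty$. Since $t_1(F^z)$ is bounded, $i\ge1$.

By Proposition 6(a), for each $x$ we have $F^z(x)\le P(x)+1$ for all sufficiently small $z$. By monotonicity, this holds for all $z\le z_0$.

Let $\mathcal D=\bigcup_{z<z_0}\mathcal M(p_z,0)$. By Proposition 10(a,d), each $g\in\mathcal D$ satisfies $H_{f^z}\subset H_g\subset H_{f^{z_0}}$ for sufficiently small $z$. Hence $\Theta(g)$ extends $P$, by Proposition 8(b), and

$$F^{z_0}\le\Theta(g)\le P+1.$$

Proposition 8(a) gives a ranking of $\Theta(\mathcal D)$, and thus of $\mathcal D$, into $\mathbf I(v_{i+1}\cdots v_m)$. By Proposition 13(b), its range contains a copy of

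$$\mathbf I(COINIT,Q(\widehat{w^-}))=\mathbf I((\hat w)^-).$$

Proposition 3 yields $(\hat w)^-\sqsubseteq v_{i+1}\cdots v_m\sqsubseteq v^-$, which is condition 3. ∎

**Corollary 1.** $ZIGZAG^{w,S}\equiv ZIGZAG^{v,T}$ *iff $w=v$. If $w$ has at least two letters, then $ZIGZAG^{w,S}$ is incomparable with the class of complements of its regions.*

PROOF. Every reduction requires $w^-\sqsubseteq v^-$. So equivalence forces $w^-=v^-$. Neither condition 2 nor condition 3 holds for $w=\mathsf Lu$ and $v=\mathsf Ru$, so the first letters agree too. The converse is immediate from Theorem 6. Finally, interchanging the two letters changes a nonempty $w^-$ into a different word of the same length. ∎

The constant words account for two questions left open in [JK99, Sections 6 and 11]. Corollary 1 for $\mathsf L^n$ shows that the degree of semi-hulls does not depend on $S$. Theorems 1 and 3 for $\mathsf R^n$ close the gap for their complements.

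With mixed words, there are separations that no $Q$-class witnesses.

**Corollary 2.** *Let $\mathcal A=ZIGZAG^{\mathsf{LL},S}$ and $\mathcal B=ZIGZAG^{\mathsf{RRL},S}$. Every $Q$-class below $\mathcal A$ is below $\mathcal B$, and every $Q$-class above $\mathcal B$ is above $\mathcal A$. Nevertheless $\mathcal A\not\le\mathcal B$.*

PROOF. The optimal lower bounds satisfy $(HALF,INIT)\preceq(HALF,COINIT,INIT)$. The optimal upper bounds satisfy

$$(INIT,COINIT,INIT,COINIT)\preceq(HALF,COINIT,INIT,COINIT).$$

But $\mathsf{LL}\not\sqsubseteq\mathsf{RRL}$ and $\mathsf{RLR}\not\sqsubseteq\mathsf{RL}$, so Theorem 6 excludes a reduction. ∎

On the other hand, $ZIGZAG^{\mathsf L,S}\le ZIGZAG^{\mathsf{RR},S}$ by condition 3. So appending the same turn to two patterns can destroy a reduction.

**Corollary 3.** *The class of closed regions $\{(x,y)\in\mathbb Q^2\mid x\ge0,\ y\ge f(x)\}$, with $f$ of type $w$ over $S$, is equivalent to $ZIGZAG^{w,S}$.*

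PROOF. For these regions put $\tau_f=f$. Lines are linear between consecutive integers, so $f\trianglelefteq_X g$ now means $g\le f$ on $[0,X]$. It is still equivalent both to containment of the finite sample and to inclusion of the regions over $[0,X]$. Proposition 5 is immediate, $f\le\tau_f\le f+1$ holds, and $\tau_f$ and $d(f)$ are computable.

These are the only properties of the regions used to prove Theorems 1 and 5, and they are used separately for the source and the target. So Theorem 5, with $v=w$, gives reductions in both directions. ∎

## 8 Conclusions

For borders with a prescribed pattern of turns and sizes from a $\mathbf{rat}^+$-covering set, intrinsic complexity records exactly the pattern. With bounded sizes, left and right turns play symmetric roles as *INIT* and *COINIT*. Unbounded sizes break this symmetry. Each left turn then opens a gap of one component between the best $Q$-bounds, and the gap that Jain and Kinber found for semi-hulls is the extreme case.

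We have not treated classes in which the directions of the turns are unknown to the learner, or regions bounded by two zigzag lines. It also remains to determine for which $w$ and $S$ the integer regions that include their whole border are learnable.
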